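# Oracle Inequalities for Variational Automatic Relevance Determination in Transmission Tomography under Poisson Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational automatic relevance determination (VARD) was introduced by Kaganovsky et al. to balance data fit and sparsity in transmission tomography without tuning parameters. We prove that its objective finds the right balance once each hyperparameter is pooled over a fixed number of coefficients. For *every* system matrix, provided the mean counts are at least logarithmic in the number of rays, near-minimizers have I-divergence error of order $s$, up to one logarithm, on $s$-sparse images. No hyperprior, tempering or penalty weight is used. The guarantee is created by the approximations in VARD. On an empty image with $p$ voxels, exact evidence maximization with the same prior can have error of order $p$, while VARD has error $O(\log\log p)$. For pooling over sliding windows, the guarantee holds on lattices of dimension at least three and fails in dimensions one and two. We also show that the original voxel-difference penalty overfits, and give a difference penalty that does not. The main tool is a uniform bound on the evidence of a model with arbitrarily many hyperparameters, proved by continuing the evidence to complex variances.

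## 1. Introduction

Transmission tomography estimates an attenuation image from the numbers of photons that cross it along known rays. Statistical reconstruction methods add a penalty to the negative log-likelihood, and their output depends strongly on the weight of that penalty. Automatic relevance determination (ARD) [2] replaces the weight by one prior variance per coefficient and fits these variances to the data.

Kaganovsky et al. [1] carried ARD over to Poisson data with Beer's law. To make it scale, they introduced two approximations. The posterior is replaced by a Gaussian that factorizes over voxels. For overcomplete representations, the log-determinant in the prior is also replaced by a sum of logarithms. In their experiments the resulting method, VARD, was about as accurate as the best hand-tuned competitors. Their analysis concerns optimization and gives no error bound, so it does not settle whether the learned balance is statistically correct.

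This paper addresses that question. We show that either approximation, suitably applied, supplies a correction for multiple testing that exact ARD lacks.

### 1.1. Model

We observe independent counts
$$
y_i\sim\mathrm{Poisson}[\lambda_i(x^\star)],\qquad \lambda_i(x)=\eta_i e^{-\phi_i^Tx},\qquad i=1,\dots,n,
$$
where $n\ge2$, the fluxes $\eta_i>0$ are known, and $x^\star\in\mathbb R^p$ is the true image. The system matrix $\Phi\neq0$ has rows $\phi_i^T$. It is nonnegative in tomography, but our upper bounds hold for any real matrix. Write $\lambda_i=\lambda_i(x^\star)$ and $\lambda_{\min}=\min_i\lambda_i$.

The error of an estimate $m$ is the I-divergence between the true and fitted mean counts,
$$
\mathcal I(m)=\sum_i\lambda_i\,\rho\big(\phi_i^T(m-x^\star)\big),\qquad \rho(t)=e^{-t}-1+t .
$$
This is the Kullback–Leibler (KL) divergence between the two laws of the data. Fitting $k$ free parameters typically costs an error of order $k$.

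Throughout, $C$ and $c$ are positive constants, absolute unless a dependence is indicated. Scalar functions act on vectors elementwise. We put
$$
h(t)=\min(|t|,t^2),\qquad \ell_n=\log\log(16n),
$$
and often use the elementary inequality $\rho\ge h/3$.

### 1.2. Background

#### 1.2.1. Penalized and Bayesian Estimation

In Gaussian regression, prediction error of order $s\log p$ is attainable for every design by $\ell_0$ penalization [3] and by exponential weighting [4]. In these methods the price of adding a coefficient is written into the penalty or the prior. Empirical Bayes thresholding [5] learns this price through a single hyperparameter, for orthogonal designs. ARD has a number of hyperparameters proportional to $p$ and puts no prior on them.

#### 1.2.2. Automatic Relevance Determination

ARD maximizes the evidence, or marginal likelihood, over the prior variances. For an orthogonal design it keeps every coefficient whose observation exceeds one noise standard deviation [6]. It therefore keeps a fixed fraction of the pure-noise coefficients. Its mean squared error is studied in [7], and its stationary points for large Gaussian designs in [8].

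The prior closest to ours is the pattern-coupled prior of Fang et al. [9], in which neighboring coefficients share hyperparameters. Those authors use a Gamma hyperprior and an approximate M-step similar to (2.3) below, and they evaluate the method experimentally.

#### 1.2.3. The Effect of Variational Approximations

Maximizing a lower bound on the evidence biases the hyperparameters toward values where the bound is tight [10]. Harvey et al. [11] show that in linear regression a diagonal covariance biases the learned signal-to-noise ratio downward. Zhang and Gao [12] give an example, with a fixed prior, in which a variational posterior converges faster than the exact one. We know of no earlier sparsity oracle inequality for an ARD objective without a hyperprior or tempering, even under Gaussian noise.

### 1.3. Contributions

1. We bound the Gaussian evidence uniformly over arbitrarily many variance components. The amount of overfitting is controlled by the roughness of the log-variances, with an absolute constant (Theorem 3.2).
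2. We prove an oracle inequality for VARD with pooled hyperparameters, under Poisson noise and for every system matrix (Theorem 4.3 and Corollary 4.4). The pool size does not depend on the image, the geometry, the flux, $n$ or $p$.
3. We show that exact evidence maximization with the same priors has no such guarantee (Theorem 5.1). Neither does window pooling in one or two dimensions (Theorem 5.2).
4. We show that the overcomplete difference penalty of [1] overfits (Theorem 5.3), and give a difference penalty that satisfies the oracle inequality (Corollary 6.1).

### 1.4. Outline of the Paper

Sec. 2 defines the prior and the objective. Sec. 3 proves the bound on the evidence, and Sec. 4 derives the oracle inequality. Sec. 5 states the lower bounds for related methods. Sec. 6 treats difference priors and Gaussian noise. Secs. 7–8 give limitations and conclusions. Technical proofs are in the appendices.

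## 2. Variational ARD with Pooled Hyperparameters

### 2.1. Prior

Let $W$ be an orthogonal matrix with rows $w_k^T$, such as the identity or a wavelet transform. Let $T$ be a symmetric doubly stochastic matrix. For $\gamma\in(0,\infty)^p$ the prior is
$$
p(x|\gamma)=\mathcal N\big(x\,|\,0,\;W^T\mathrm{Diag}(T\gamma^{-1})^{-1}W\big). \tag{2.1}
$$
This is an overcomplete prior with shared hyperparameters, as in [1, Sec. 6]. Its transform has one row $\sqrt{T_{kl}}\,w_l^T$ for each pair with $T_{kl}>0$, and that row carries the hyperparameter $\gamma_k$. We use two choices of $T$.

**Block pooling.** The coefficients are partitioned into blocks of size $N$, and $T$ averages over each block.

**Window pooling.** The coefficients are indexed by the torus $\mathbb Z_L^d$, so $p=L^d$. Here $L$ and $r$ are powers of two with $4\le r\le L/4$. For $\sigma\in\{0,\dots,r-1\}^d$, let $T_\sigma$ average over the cubes of side $r$ in the grid shifted by $\sigma$. Then
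$$
T=r^{-d}\sum_\sigma T_\sigma
$$
is a moving average with a tent-shaped kernel. For a volume, $d=3$ is natural, but $d$ need not be the dimension of the image.

### 2.2. Objective

VARD approximates the posterior by $q=\mathcal N(m,V)$, where $V=\mathrm{Diag}(v)$ and all $v_j>0$. The second moments of the coefficients under $q$ are
$$
S=(Wm)^2+(W\odot W)v .
$$
Up to an additive constant, the objective of [1] is
$$
\mathcal F_1(m,v)+\frac12\sum_k\Big[\frac{(TS)_k}{\gamma_k}+\log\gamma_k-1\Big]-\frac12\sum_j\log v_j, \tag{2.2}
$$
where
$$
\mathcal F_1(m,v)=\sum_i\Big[y_i\phi_i^Tm+\eta_i\exp\Big(-\phi_i^Tm+\tfrac12\sum_j\phi_{ij}^2v_j\Big)\Big].
$$
The parallel algorithm of [1] decreases (2.2) by alternating surrogate steps in $(m,v)$ with the exact update
$$
\gamma=TS. \tag{2.3}
$$
Substituting (2.3) gives the function we study:
$$
\mathcal F=\mathcal F_1+\mathcal P,\qquad \mathcal P(m,v)=\frac12\sum_k\log(TS)_k-\frac12\sum_j\log v_j . \tag{2.4}
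$$
Since $T(W\odot W)$ is doubly stochastic, $\mathcal P\ge0$. The infimum of $\mathcal F$ need not be attained, because $v$ may tend to zero, so we work with near-minimizers. Put $\mathcal F^\star=\mathcal F_1(x^\star,0)$.

With window pooling, every $v$ is **allowed**. With block pooling, $v$ is **allowed** if $T(W\odot W)v$ is a constant vector. This holds for all $v$ when $W_{kj}^2=1/p$, as for the Hadamard transform. It holds for all $W$ when the $v_j$ are equal.

### 2.3. Discussion

For $u\in\mathbb R^p$, define
$$
\Theta(u)=W^T\mathrm{Diag}(e^u)W,\qquad \pi_u=\mathcal N(0,\Theta(u)),\qquad q_0=\mathcal N(0,V).
$$
Then
$$
\begin{aligned}
D_{KL}(q\|\pi_u)&=\tfrac12m^T\Theta(u)^{-1}m+D_{KL}(q_0\|\pi_u)\\
&=\tfrac12\sum_k\big[S_ke^{-u_k}+u_k-1\big]-\tfrac12\sum_j\log v_j .
\end{aligned} \tag{2.5}
$$
With block pooling, $\mathcal P=D_{KL}(q\|\pi_u)$ at $u=\log TS$. Thus $\mathcal F$ is the usual free variational energy, and the only approximation is the form of $q$. With window pooling, the replacement of the log-determinant adds a second gap.

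Informally, the mechanism is as follows. Exact ARD can raise one variance to fit a noise fluctuation at a cost that does not grow with $p$. Under either approximation, raising a variance above the background level costs a multiple of the logarithm of their ratio. When the image is sparse, the data drive the background level down, and this logarithm becomes the required factor $\log p$.

## 3. A Uniform Bound on the Evidence

**Definition 3.1.** A finite family $(f_\alpha)$ in $\mathbb R^p$ is *admissible* if $\sum_\alpha|f_\alpha(k)|\le1$ for every $k$. The associated *roughness* of $u\in\mathbb R^p$ is
$$
A(u)=\inf\Big\{\sum_\alpha h(c_\alpha):\ u=c_0\mathbf 1+\sum_\alpha c_\alpha f_\alpha\Big\}.
$$
The constant component $c_0$ is not charged.

Let $z\in\mathbb R^n$ have independent entries with
$$
\mathbb Ez_i=0,\qquad \mathbb Ez_i^2\le1,\qquad \mathbb P(|z_i|>t)\le2e^{-t^2/24}\quad(t>0). \tag{3.1}
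$$
Fix $b\in\mathbb R^n$ and real symmetric positive semidefinite $n\times n$ matrices $H_1,\dots,H_p$. With $\beta=0.95$, define
$$
K(u)=\sum_ke^{u_k}H_k,\qquad R=(I+\beta K)^{-1},
$$
$$
G(u)=\frac{\|z\|^2}{2\beta}-\frac\beta2\Big(b+\frac z\beta\Big)^TR\Big(b+\frac z\beta\Big)-\frac12\log\det(I+K),
$$
$$
J(u)=\log\det(I+K)-\operatorname{tr}K(I+K)^{-1}\ \ge0 .
$$
If $\beta$ were $1$ and $z$ standard Gaussian, $G$ would be the log evidence of the observation $b+z$ minus its true log-likelihood. Taking $\beta<1$ leaves room for an error term.

**Theorem 3.2.** *There is an absolute constant $C_1$ with the following property. For every admissible family and every $\tau\ge0$, with probability at least $1-e^{-\tau}$,*
$$
G(u)+\tfrac18J(u)\le C_1\big[A(u)+\tau+\ell_n\big]\qquad\text{for all }u\in\mathbb R^p .
$$

The proof uses the PAC-Bayesian method [13], which bounds averages over random perturbations of $u$. Real perturbations would introduce a bias. We perturb $u$ in the complex domain, where the mean value property makes the average exact. The Poisson kernel of a strip is used as in Hirschman's interpolation argument [14].

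*Proof.* **Step 1: continuation.** If $|\operatorname{Im}u_k|<\pi/2$ for all $k$, the numerical range of $K(u)$ lies in the closed right half-plane. Hence $\|(I+sK)^{-1}\|\le1$ for $s\ge0$. With
$$
\log\det(I+K)=\int_0^1\operatorname{tr}K(I+sK)^{-1}\,ds,
$$
the function $\widetilde G=G+J/4$ is holomorphic on this domain. For fixed $z$ it grows at most linearly in $\|u\|$.

**Step 2: an exponential moment.** We claim that for an absolute constant $t_0>0$,
$$
\mathbb E\exp\big(t_0\operatorname{Re}\widetilde G(u)\big)\le1\qquad\text{whenever }\max_k|\operatorname{Im}u_k|\le\pi/6 . \tag{3.2}
$$
For such $u$, the numerical range and the eigenvalues of $K$ lie in the closed sector $|\arg\kappa|\le\pi/6$.

Write $M=I-R=M_1+iM_2$ with $M_1,M_2$ real symmetric, and put $R_1=I-M_1$. If $x=(I+\beta K)w$, then
$$
x^*Mx=\beta w^*Kw+\beta^2\|Kw\|^2,\qquad \operatorname{Re}x^*Rx\ge\|w\|^2 .
$$
So $0\preceq M_1\preceq I$ and $M_1/\sqrt3\pm M_2\succeq0$. The product of the last two matrices has nonnegative trace, which gives
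$$
\operatorname{Re}\operatorname{tr}M^2=\operatorname{tr}M_1^2-\operatorname{tr}M_2^2\ge\tfrac23\operatorname{tr}M_1^2 . \tag{3.3}
$$

For a nonzero eigenvalue $\kappa$ of $K$, put $\omega_s=1/(s+1/\kappa)$. These numbers lie in the sector, $|\omega_s|$ decreases in $s\ge0$, and $|\beta\omega_\beta|\le|\omega_1|$. Also $\omega_s-\omega_1=(1-s)\omega_s\omega_1$. The contribution of $\kappa$ to $J$ is
$$
j(\kappa)=\int_0^1(1-s)\,\omega_s\omega_1\,ds, \tag{3.4}
$$
so $\operatorname{Re}j(\kappa)\ge|\omega_1|^2/4$. Since $|\omega_\beta-\omega_1|\le|\omega_1|^2/19$,
$$
\operatorname{Re}\big[\omega_\beta-\log(1+\kappa)+\tfrac12j\big]
=\operatorname{Re}\big[\omega_\beta-\omega_1-\tfrac12j\big]
\le-\tfrac1{16}|\beta\omega_\beta|^2 .
$$
The nonzero eigenvalues of $M$ are the numbers $\beta\omega_\beta$. Summing and using (3.3) gives
$$
\operatorname{Re}\Big[\frac{\operatorname{tr}M}{2\beta}-\frac12\log\det(I+K)+\frac J4\Big]\le-\frac1{48}\operatorname{tr}M_1^2 .
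$$
Because $\mathbb Ez^TM_1z\le\operatorname{tr}M_1$, expanding $G$ yields
$$
\operatorname{Re}\widetilde G\le\frac{z^TM_1z-\mathbb Ez^TM_1z}{2\beta}-b^TR_1z-\frac\beta2b^TR_1b-\frac1{48}\operatorname{tr}M_1^2 .
$$

Under (3.1), the Hanson–Wright inequality [15], in its moment generating function form, states that
$$
\log\mathbb E\,e^{t(z^TM_1z-\mathbb Ez^TM_1z)}\le Ct^2\operatorname{tr}M_1^2\qquad\text{for }|t|\,\|M_1\|\le c .
$$
Also $\log\mathbb Ee^{t\,b^TR_1z}\le Ct^2\|R_1b\|^2\le Ct^2\,b^TR_1b$. The Cauchy–Schwarz inequality now gives (3.2) for small $t_0$.

If all $H_k$ vanish, $\widetilde G$ is constant in $u$ and Markov's inequality finishes the proof. Otherwise put $u_*=-\log\operatorname{tr}\sum_kH_k$.

**Step 3: change of measure.** Let $\xi$ have density $\frac6\pi\operatorname{sech}(6\xi)$, and let $\varsigma$ be an independent uniform sign. Suppose $f$ is holomorphic near the strip $|\operatorname{Im}\zeta|\le\pi/12$ and grows at most linearly. The Poisson formula for the strip states that
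$$
f(0)=\mathbb Ef(\xi+i\pi\varsigma/12).
$$

Take independent copies of $(\xi,\varsigma)$ for the index $0$ and for each $\alpha$. For a real coefficient vector $\mathbf c=(c_0,(c_\alpha))$, define
$$
g(\mathbf c)=\mathbb E_\varsigma\operatorname{Re}\widetilde G\Big(\big(c_0+\tfrac{i\pi}{12}\varsigma_0\big)\mathbf 1+\sum_\alpha\big(c_\alpha+\tfrac{i\pi}{12}\varsigma_\alpha\big)f_\alpha\Big).
$$
By admissibility, all imaginary parts are at most $\pi/6$ in absolute value. So $\mathbb E_ze^{t_0g(\mathbf c)}\le1$ by (3.2) and Jensen's inequality. If $\mathbf c$ represents $u$, applying the Poisson formula to one coefficient at a time gives
$$
\widetilde G(u)=\mathbb E_\xi\,g(\mathbf c+\xi).
$$

Let $\Pi$ be the product law under which each $c_\alpha$ is distributed as $\xi$ and $c_0-u_*$ is standard Cauchy. By Markov's inequality, $\int e^{t_0g}d\Pi\le e^\tau$ with probability at least $1-e^{-\tau}$. On this event, the Gibbs variational inequality gives
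$$
t_0\widetilde G(u)\le\tau+D_{KL}\big(\mathrm{law}(\mathbf c+\xi)\,\|\,\Pi\big)
$$
for all $u$ and all representations $\mathbf c$ of $u$.

The index $\alpha$ contributes
$$
\mathbb E\big[\log\cosh6(\xi+c_\alpha)-\log\cosh6\xi\big]\le\min(6|c_\alpha|,18c_\alpha^2)
$$
to this divergence. Since $\mathbb E\xi^2<1$, the index $0$ contributes at most $\log6+\log(2+(c_0-u_*)^2)$. With $A_{\mathbf c}=\sum_\alpha h(c_\alpha)$, we obtain
$$
t_0\widetilde G(u)\le\tau+18A_{\mathbf c}+3+2\log(1+|c_0-u_*|). \tag{3.5}
$$

**Step 4: the overall scale.** Admissibility gives $|u_k-c_0|\le1+A_{\mathbf c}$ for all $k$. The largest eigenvalue of $K(u)$ is at least $e^{\min_ku_k-u_*}/n$, so
$$
\min_ku_k-u_*\le J+1+\log n .
$$

If $\max_ku_k\ge u_*$, it follows that $|c_0-u_*|\le J+A_{\mathbf c}+2+\log n$. The last term of (3.5) is then at most $t_0J/8+2A_{\mathbf c}+C\ell_n$. Taking the infimum over $\mathbf c$ proves the claim in this case.

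If $\max_ku_k<u_*$, then $K(u)\preceq K(u_*\mathbf 1)$, and the latter matrix has trace one. The first two terms of $G$ are nondecreasing in $K$, and $J\le\log\det(I+K)$. Therefore
$$
G(u)+J(u)/8\le\widetilde G(u_*\mathbf 1)+\tfrac12,
$$
and (3.5) at $u_*\mathbf 1$ completes the proof. ∎

## 4. Error Analysis

### 4.1. Two Lemmas

The first lemma compares a variational covariance with the exact Gaussian posterior covariance.

**Lemma 4.1.** *Let $X$ be an $n\times p$ matrix and let $\Theta,V\succ0$. Put $K=X\Theta X^T$ and define $J$ as in Sec. 3. Let*
$$
\Sigma=(\Theta^{-1}+X^TX)^{-1},\quad \Delta=D_{KL}\big(\mathcal N(0,V)\|\mathcal N(0,\Sigma)\big),\quad D_0=D_{KL}\big(\mathcal N(0,V)\|\mathcal N(0,\Theta)\big).
$$
*Then*

*(a)* $\ \frac12\operatorname{tr}XVX^T+D_0=\frac12\log\det(I+K)+\Delta$;

*(b)* $\ \sum_ih\big((XVX^T)_{ii}\big)\le32J+8\Delta$;

*(c)* $\ D_0\le J+2\Delta$.

*Proof.* Part (a) follows from the formula for the Gaussian KL divergence and $\det\Theta/\det\Sigma=\det(I+K)$.

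Put $Y=X\Sigma^{1/2}$ and $U=\Sigma^{-1/2}V\Sigma^{-1/2}$. Then $XVX^T=YUY^T$ and $YY^T=K(I+K)^{-1}\preceq I$. By (3.4) for real $\kappa$, we have $\|YY^T\|_F^2\le2J$.

The quantity $2\Delta$ is the sum of $\mu-1-\log\mu$ over the eigenvalues $\mu$ of $U$. Both $(\mu-2)_+$ and $(1-\mu)_+^2$ are at most $2(\mu-1-\log\mu)$. Hence
$$
\operatorname{tr}(U-2I)_+\le4\Delta,\qquad\|(I-U)_+\|_F^2\le4\Delta .
$$

For (b), let $e_i=(Y(U-2I)_+Y^T)_{ii}$. Then $(XVX^T)_{ii}\le2(YY^T)_{ii}+e_i$ and $\sum_ie_i\le4\Delta$. Now use $h(a+e)\le4a^2+2e$ for $a,e\ge0$.

For (c), part (a) gives $D_0=\Delta+J/2+\frac12\operatorname{tr}Y^TY(I-U)$. The last term is at most
$$
\tfrac14\big(\|Y^TY\|_F^2+\|(I-U)_+\|_F^2\big)\le J/2+\Delta .\qquad∎
$$

The second lemma shows that the approximations in VARD pay for the roughness in Theorem 3.2.

**Lemma 4.2.** *For each pooling scheme below there is a fixed admissible family with the following property. For every $m$ and every allowed $v$, some $u\in\mathbb R^p$ satisfies:*

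*(a) for block pooling,* $\ \mathcal P=D_{KL}(q\|\pi_u)$ *and* $D_{KL}(q_0\|\pi_u)\ge\frac N6A(u)$;

*(b) for window pooling with $d\ge3$,* $\ \mathcal P\ge D_{KL}(q\|\pi_u)+c_d\,r\,A(u)$.

*Proof.* (a) Take the block indicators as the family, and $u=\log TS$. The identity was noted in Sec. 2.3. Let $\bar v$ be the mean of $v$ and $u_B$ the value of $u$ on block $B$. Since $v$ is allowed, $(W\odot W)v$ has mean $\bar v$ on every block. Also $\sum_j\log v_j\le p\log\bar v$. Therefore
$$
D_{KL}(q_0\|\pi_u)\ge\frac N2\sum_B\rho(u_B-\log\bar v)\ge\frac N6A(u).
$$
Part (b) is proved in Appendix A. ∎

### 4.2. The Oracle Inequality

**Theorem 4.3.** *There are absolute constants $N_0$ and $C$, and constants $r_0(d)$, such that the following holds. Use block pooling with $N\ge N_0$, or window pooling with $d\ge3$ and $r\ge r_0(d)$. Let $\Phi$, $W$ and $x^\star$ be arbitrary, let $\tau\ge1$, and assume*
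$$
\lambda_{\min}\ge C(\tau+\log n). \tag{4.1}
$$
*Then, with probability at least $1-3e^{-\tau}$, all $m\in\mathbb R^p$ and all allowed $v$ satisfy*
$$
\mathcal I(m)\le50\big[\mathcal F(m,v)-\mathcal F^\star\big]+C(\tau+\ell_n). \tag{4.2}
$$

*Proof.* **Step 1: the noise.** Put $z_i=(\lambda_i-y_i)/\sqrt{\lambda_i}$ and $\delta=2^{-9}$. Bernstein's inequality gives $\mathbb P(|z_i|>t)\le2e^{-3t^2/8}$ for $t\le\sqrt{\lambda_i}$. By (4.1), the event
$$
E_0=\{|y_i-\lambda_i|\le\delta\lambda_i/6\ \text{ for all }i\}
$$
has probability at least $1-e^{-\tau}$. We may also assume $\lambda_{\min}\ge\delta^{-2}$.

Define $z_i'=z_i$ if $y_i\le2\lambda_i$, and $z_i'=\mathbb E[z_i\,|\,y_i>2\lambda_i]$ otherwise. These variables are independent and centered, with variance at most one. Above $2\lambda_i$, successive Poisson probabilities decrease by a factor of at least two. So $\mathbb E[y_i|y_i>2\lambda_i]\le2\lambda_i+2$ and $|z_i'|\le3\sqrt{\lambda_i}$.

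For $t\le\sqrt{\lambda_i}$, the events $|z_i'|>t$ and $|z_i|>t$ coincide. Hence $z'$ satisfies (3.1), and $z'=z$ on $E_0$.

**Step 2: a union bound over sets of rays.** For $O\subseteq\{1,\dots,n\}$, let $X_O$ have rows $\sqrt{\lambda_i}\phi_i^T$ for $i\notin O$ and zero rows for $i\in O$. Apply Theorem 3.2 to $z'$ with the family of Lemma 4.2, with
$$
H_k=X_Ow_kw_k^TX_O^T,\qquad b=X_Ox^\star,
$$
and with $\tau$ replaced by $\tau+2|O|\log n$. Then $K(u)=X_O\Theta(u)X_O^T$. The failure probabilities sum to at most $e^{-\tau}(1+n^{-2})^n\le2e^{-\tau}$. From now on, assume that $E_0$ and all these bounds hold.

**Step 3: individual rays.** Fix $(m,v)$ and put
$$
t_i=\phi_i^T(m-x^\star),\quad \tilde t_i=\sum_j\phi_{ij}^2v_j,\quad a_i=\sqrt{\lambda_i}\,t_i,\quad\tilde a_i=\lambda_i\tilde t_i .
$$
Then $\mathcal F_1-\mathcal F^\star=\sum_iF_i$, where
$$
F_i=-z_ia_i+\lambda_i\rho(t_i)+\lambda_ie^{-t_i}\big(e^{\tilde t_i/2}-1\big). \tag{4.3}
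$$

Let $O=\{i:|t_i|>\delta\}$. For $i\in O$ we have $\rho(t_i)\ge\delta|t_i|/3$, so $|z_ia_i|\le\lambda_i\rho(t_i)/2$ on $E_0$. Hence
$$
F_i\ge\tfrac1{50}\lambda_i\rho(t_i)+\tfrac17\delta^2\lambda_i. \tag{4.4}
$$

For $i\notin O$, the last term of (4.3) is at least $(1-|t_i|)\tilde a_i/2$. Moreover,
$$
\tilde a_i|t_i|\le\delta h(\tilde a_i)+\delta a_i^2/2 .
$$
For $\tilde a_i\ge1$ this follows from $|t_i|\le\delta$, and for $\tilde a_i<1$ from $|t_i|\le\delta|a_i|$. Since $\rho(t_i)\ge e^{-\delta}t_i^2/2$, we get
$$
F_i\ge\tfrac1{50}\lambda_i\rho(t_i)-z_ia_i+\tfrac\beta2a_i^2+\tfrac12\tilde a_i-\delta h(\tilde a_i). \tag{4.5}
$$

**Step 4: summation.** Write $X=X_O$ and fix any $u$. Completing the square in $m$ gives
$$
z^T(Xm-b)-\tfrac\beta2\|Xm-b\|^2-\tfrac12m^T\Theta(u)^{-1}m\le G(u)+\tfrac12\log\det(I+K).
$$
For $i\notin O$ we have $a_i=(Xm-b)_i$ and $\tilde a_i=(XVX^T)_{ii}$. Sum (4.4) and (4.5), add (2.5), and apply Lemma 4.1(a) and (b):
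$$
\mathcal F_1-\mathcal F^\star+D_{KL}(q\|\pi_u)\ge\frac{\mathcal I(m)}{50}+\frac{\delta^2\lambda_{\min}|O|}7-\Big(G+\frac J8\Big)+\frac J{16}+\frac\Delta2 .
$$
By Step 2, $G+J/8\le C_1[A(u)+\tau+2|O|\log n+\ell_n]$. Condition (4.1) absorbs the term containing $|O|$. With Lemma 4.1(c), this leaves
$$
\mathcal F_1-\mathcal F^\star+D_{KL}(q\|\pi_u)\ge\frac{\mathcal I(m)}{50}+\frac{D_{KL}(q_0\|\pi_u)}{16}-C_1\big[A(u)+\tau+\ell_n\big].
$$
Finally, choose $u$ by Lemma 4.2. The term $C_1A(u)$ is absorbed if $N\ge96C_1$ for block pooling, or if $c_dr\ge C_1$ for window pooling. This proves (4.2). ∎

*Remark.* The bound is simultaneous in $(m,v)$. It therefore applies to every iterate of any algorithm that keeps $v$ allowed, with or without a positivity constraint.

The expectation of $\mathcal F(x,v)-\mathcal F^\star$ is the noise-free objective
$$
\mathcal R(x,v)=\mathcal I(x)+\sum_i\lambda_i(x)\Big(e^{\frac12\sum_j\phi_{ij}^2v_j}-1\Big)+\mathcal P(x,v).
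$$
It plays the role of the index of resolvability of Barron and Cover [16].

**Corollary 4.4 (Oracle Inequality).** *Assume the hypotheses of Theorem 4.3. Let $\mathcal X\subseteq\mathbb R^p$ be any constraint set. Let $(\hat m,\hat v)$ minimize $\mathcal F$ to within $\varepsilon$ over $m\in\mathcal X$ and allowed $v$. For each fixed $x\in\mathcal X$ and allowed $v$, with probability at least $1-4e^{-\tau}$,*
$$
\mathcal I(\hat m)\le C\big[\mathcal R(x,v)+\tau+\ell_n+\varepsilon\big]. \tag{4.6}
$$
*In particular, let $s$ be the number of nonzero entries of $T(Wx)^2$, and let*
$$
\Lambda=\sum_i\lambda_i(x)\|\phi_i\|^2+p\max_i\|\phi_i\|^2 .
$$
*With the same probability,*
$$
\mathcal I(\hat m)\le C\Big[\mathcal I(x)+s\log\Big(2+\frac{\Lambda\|x\|^2}{s^2}\Big)+\tau+\ell_n+\varepsilon\Big], \tag{4.7}
$$
*where the second term is zero if $x=0$. The bound (4.7) also holds if the minimization is restricted to constant vectors $v$.*

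*Proof.* By (4.3) at $m=x$, we have $\mathcal F(x,v)-\mathcal F^\star=\mathcal R(x,v)+\sum_i(y_i-\lambda_i)t_i$. On $E_0$, each term of the sum with $|t_i|>1$ is at most $\lambda_i\rho(t_i)$. For $|t_i|\le1$,
$$
\log\mathbb Ee^{(y_i-\lambda_i)t_i}=\lambda_i(e^{t_i}-1-t_i)\le3\lambda_i\rho(t_i).
$$
So the sum is at most $3\mathcal I(x)+\tau$, outside a further event of probability $e^{-\tau}$. Now (4.6) follows from (4.2).

For (4.7), take $v_j=s/\Lambda$ for all $j$. Then $\tilde t_i\le1$, so the middle term of $\mathcal R$ is at most $s$. By concavity of the logarithm,
$$
\mathcal P(x,v)=\frac12\sum_k\log\Big(1+\frac{\Lambda\,(T(Wx)^2)_k}s\Big)\le\frac s2\log\Big(1+\frac{\Lambda\|x\|^2}{s^2}\Big).
$$
If $x=0$, take a small constant $v$ instead. ∎

*Remark 1.* We have $s\le N\|Wx\|_0$ for block pooling and $s\le(2r)^d\|Wx\|_0$ for window pooling. With the pool size fixed once and for all, the error on a $k$-sparse image is of order $k$ times one logarithm. The remainder resembles that of Dalalyan and Tsybakov [4], where the scale of a heavy-tailed prior is chosen by the user. Here the corresponding scale $v$ is learned.

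*Remark 2.* The order of (4.7) cannot be improved in general. Take $\Phi=W=I$ and $\eta_i=\eta\ge C\log p$. Consider images with $k\le p/4$ entries equal to $a=(c\log(p/k)/\eta)^{1/2}$ and all others zero. For fixed $\tau$ and $\varepsilon$, (4.7) gives $O(k\log(p/k))$.

By [17, Lemma 4.10], there are $\exp(c'k\log(p/k))$ such images that differ pairwise in at least $k/2$ entries. Their pairwise KL divergences are at most $2k\eta a^2$. The vectors $\sqrt{\lambda(x)}$ are at squared distances of order $k\eta a^2$, and $\mathcal I(m)\ge\|\sqrt\lambda-\sqrt{\lambda(m)}\|^2$. For small $c$, Fano's inequality shows that every estimator has worst-case expected error of order at least $k\log(p/k)$.

## 5. Connections to Prior Art

We now show that three closely related methods have no such guarantee. In this section the geometry and the image are fixed and $\eta=\theta\eta^\circ$. Each conclusion holds *with probability at least $3/4$, for all sufficiently large $\theta$*. The proofs are in Appendix B.

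For comparison, when $x^\star=0\in\mathcal X$ and $\varepsilon\le1$, Corollary 4.4 gives $\mathcal I(\hat m)\le C\ell_n$ with the same probability, uniformly in large $\theta$.

### 5.1. Comparison to Exact Evidence Maximization

For $N=1$ and Gaussian noise, the next result is the familiar overfitting described in Sec. 1.2.2. It shows that pooling alone does not remove it.

**Theorem 5.1.** *Use the prior (2.1), with any $W$ and either pooling scheme. There is $c>0$, depending only on $N$ or on $(r,d)$, such that the following holds for $p\ge1/c$. Let $\Phi=I$, $\eta^\circ=\mathbf 1$ and $x^\star=0$. If the exact log evidence of $\gamma$ is within $cp$ of its supremum, then the exact posterior mean $m_\gamma$ satisfies $\mathcal I(m_\gamma)\ge cp$.*

### 5.2. Coupling in One and Two Dimensions

The prior of [9] couples coefficients along a line. For VARD, no fixed window on a line or a plane works for all system matrices.

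**Theorem 5.2.** *Use window pooling with $d\le2$, any $r$, and $W=I$. Let $x^\star=0$ and $\eta^\circ=\mathbf 1$. There is $c=c(r)>0$ such that, for $p\ge1/c$, some $0$–$1$ matrix $\Phi$ with $n\le p$ has the following property. Every $(m,v)$ that minimizes $\mathcal F$ over $m\succeq0$ to within $cp$ satisfies $\mathcal I(m)\ge cp$.*

*Remark.* This is Pólya's dichotomy between recurrence and transience. On a recurrent lattice, the log-variance at one site can be raised by a fixed amount at arbitrarily small cost.

### 5.3. The Overcomplete Difference Penalty

The most accurate variant of VARD in [1] shares one hyperparameter among the forward differences at each voxel. On the torus $\mathbb Z_L^d$ with $L\ge3$, its penalty is, up to a constant,
$$
\mathcal P_{\rm diff}(m,v)=\frac12\sum_j\log\Big[\frac1{2d}\sum_{\nu=1}^d\big\{(m_j-m_{j+e_\nu})^2+v_j+v_{j+e_\nu}\big\}\Big]-\frac12\sum_j\log v_j\ \ge0 .
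$$
Let $H=\Phi^T\mathrm{Diag}(\lambda)\Phi$ be the Fisher information. Its effective rank $p_{\rm eff}=(\operatorname{tr}H)^2/\operatorname{tr}H^2$ does not depend on $\theta$.

**Theorem 5.3.** *For every $d$ there is $c=c(d)>0$ with the following property. Let $\Phi$ be nonnegative, let $x^\star$ be a positive constant image, and suppose $p_{\rm eff}\ge1/c$. Every $(m,v)$ that minimizes $\mathcal F_1+\mathcal P_{\rm diff}$ over $m\succeq0$ to within $c\,p_{\rm eff}$ satisfies*
$$
\mathcal I(m)\ge c\,p_{\rm eff}^2/\operatorname{rank}\Phi .
$$

*Remark.* Suppose the diagonal entries of $H$ are comparable and $H_{jl}\le CH_{jj}(1+|j-l|)^{1-d}$, which is the usual decay of the backprojection kernel. Then the lower bound is of order at least $p$ for $d=3$ and $p/\log^2p$ for $d=2$, although the image has no edges. This does not conflict with the gains reported in [1], which were measured at a fixed resolution.

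## 6. Generalization to Difference Priors and Gaussian Noise

Theorem 5.3 concerns a posterior that factorizes over voxels. Sparsity of differences can still be exploited if the posterior factorizes over the differences.

**Corollary 6.1.** *Let $\Psi$ be invertible, and use $q=\mathcal N(m,\Psi^{-1}\mathrm{Diag}(v)\Psi^{-T})$. That is, put $S=(\Psi m)^2+v$ and compute the variance term of $\mathcal F_1$ from the rows of $\Phi\Psi^{-1}$. Define allowed $v$ as for $W=I$. Then Theorem 4.3 and Corollary 4.4 hold. In (4.7), $Wx$, $\|x\|$ and $\|\phi_i\|$ are replaced by $\Psi x$, $\|\Psi x\|$ and $\|\Psi^{-T}\phi_i\|$.*

*Proof.* Apply those results to the unknown $\Psi x^\star$, the system matrix $\Phi\Psi^{-1}$, the constraint set $\Psi\mathcal X$ and $W=I$. The mean counts, and hence $\mathcal I$, are unchanged. ∎

Take $\Psi$ to be the square difference matrix of [1, Sec. 2.1]. An image with $k$ jumps between neighboring voxels, counting those at the boundary, has $\|\Psi x\|_0\le2k$. Its error is therefore of order $k$ times one logarithm, for every ray geometry. The norm of $\Psi^{-1}$ enters only inside the logarithm.

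With block pooling and a single variance $v$, the objective becomes
$$
\sum_i\Big[y_i\phi_i^Tm+\eta_ie^{-\phi_i^Tm+v\|\Psi^{-T}\phi_i\|^2/2}\Big]+\frac N2\sum_B\log\Big(1+\frac{\|(\Psi m)_B\|^2}{Nv}\Big).
$$
This is a grouped form of the reweighted $\ell_2$ objective in [1, Sec. 5.2], with its tuning parameter now learned. The numbers $\|\Psi^{-T}\phi_i\|$ depend only on the geometry and can be precomputed.

The results of Sec. 4 also hold for linear regression $y=Xx^\star+z$ with standard Gaussian noise, without any condition like (4.1). In that case
$$
\mathcal F_1=\tfrac12\|y-Xm\|^2+\tfrac12\operatorname{tr}XVX^T,\qquad \mathcal I(m)=\tfrac12\|X(m-x^\star)\|^2 .
$$
The analogue of (4.5) then holds for every $i$, and the proof applies with $O=\emptyset$.

## 7. Model Limitations

The objective is nonconvex, and we do not prove that the algorithm of [1] reaches a global minimum. Any suboptimality enters (4.7) additively. Some restriction of this kind is expected: under a complexity assumption, no polynomial-time method that returns a sparse vector attains this rate for all designs [18].

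We have not computed $N_0$ or $r_0(d)$, and the values given by the proof are large. We do not know the smallest pool sizes that work.

Condition (4.1) excludes scans with very few photons per ray. The loss $\mathcal I$ measures the error along the measured rays. A bound in the image domain requires a further assumption on $\Phi$.

## 8. Conclusions

With hyperparameters pooled over a fixed number of coefficients, the VARD objective attains the sparse oracle rate in Poisson transmission tomography for every geometry, with nothing to tune to the object or the scanner. Exact evidence maximization with the same prior does not. The approximations that were introduced for speed penalize rough log-variances, and Theorem 3.2 shows that such a penalty, with an absolute weight, prevents overfitting. The way the hyperparameters are shared matters: sliding windows need a lattice of dimension at least three, and the original difference penalty must be modified.

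## Appendix A. Proof of Lemma 4.2(b)

Let $\psi(t)=\log\cosh(t/2)$. This function is even and convex. It satisfies $h\le9\psi$, and $\psi(at)\le a^2\psi(t)$ for $a\ge1$. Consequently,
$$
\psi(t_1+\dots+t_k)\le k\sum_i\psi(t_i). \tag{A.1}
$$
Let $\mathcal E(u)$ be the sum of $\psi(u_k-u_l)$ over the nearest-neighbor edges $\{k,l\}$ of the torus.

**Step 1: the gap controls $\mathcal E$.** Put $u^\sigma=\log T_\sigma S$, and let $\sigma,\sigma'$ be independent uniform shifts. By concavity of the logarithm,
$$
\log(TS)_k\ge\mathbb E\log\frac{e^{u_k^\sigma}+e^{u_k^{\sigma'}}}2=\mathbb Eu_k^\sigma+\mathbb E\psi(u_k^\sigma-u_k^{\sigma'}).
$$
Since $\sum_kS_ke^{-u_k^\sigma}=p$, equation (2.5) gives
$$
\mathcal P\ge\mathbb E\Big[D_{KL}(q\|\pi_{u^\sigma})+\frac12\sum_k\psi(u_k^\sigma-u_k^{\sigma'})\Big]. \tag{A.2}
$$

Given $\sigma$, with probability at least $2^{-d}$ every coordinate of $\sigma'-\sigma$ lies in $[r/4,3r/4]$ modulo $r$. Suppose this holds, and let $B,B'$ be two $\sigma$-cubes sharing a face. Some $\sigma'$-cube meets each of them in at least $(r/4)^d$ sites. By (A.1),
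$$
\psi(u_B^\sigma-u_{B'}^\sigma)\le2(4/r)^d\sum_{k\in B\cup B'}\psi(u_k^\sigma-u_k^{\sigma'}).
$$
Each cube has $2d$ faces, and each face is crossed by $r^{d-1}$ edges. Hence
$$
\mathcal E(u^\sigma)\le C_d\,r^{-1}\sum_k\psi(u_k^\sigma-u_k^{\sigma'}).
$$
Inserting this into (A.2) shows that for at least one $\sigma$, the vector $u=u^\sigma$ satisfies
$$
\mathcal P\ge D_{KL}(q\|\pi_u)+c_d\,r\,\mathcal E(u). \tag{A.3}
$$

**Step 2: $\mathcal E$ controls the roughness when $d\ge3$.** For each dyadic cube $Q\subset\{0,\dots,L-1\}^d$ of side $2^j<L$, put
$$
f_Q=a_j\mathbf 1_Q,\qquad a_j=2^{-j/4}/7 .
$$
Since $\sum_{j\ge0}a_j\le1$, this family is admissible. Let $Q^+$ be the parent of $Q$, and let $\bar u_Q$ be the mean of $u$ on $Q$. By telescoping, $u$ is represented with $c_0$ equal to its overall mean and $c_Q=(\bar u_Q-\bar u_{Q^+})/a_j$.

Let $\ell=2^{j+1}$. Join each ordered pair of sites in $Q^+$ by the path that changes the coordinates in order. Each path has at most $d\ell$ edges, and each edge lies on at most $\ell^{d+1}$ paths. By Jensen's inequality and (A.1),
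$$
\psi(\bar u_Q-\bar u_{Q^+})\le\frac{2^d}{\ell^{2d}}\sum_{k,l\in Q^+}\psi(u_k-u_l)\le2^dd\,\ell^{2-d}\sum_{\text{edges }\{k,l\}\subset Q^+}\psi(u_k-u_l).
$$
Since $h(c_Q)\le9a_j^{-2}\psi(\bar u_Q-\bar u_{Q^+})$, summing over $Q$ gives
$$
A(u)\le C_d\,\mathcal E(u)\sum_{j\ge0}2^{j/2}\,2^{(2-d)j}.
$$
The series converges for $d\ge3$. Together with (A.3), this proves the lemma. ∎

## Appendix B. Proofs of the Lower Bounds

Let $X=\mathrm{Diag}(\sqrt\lambda)\Phi$ and $a=X(m-x^\star)$, with $z$ as in Sec. 4. As $\theta\to\infty$, $z$ converges in law to a standard Gaussian vector. Let $q$ be a Gaussian with mean $m=x^\star+O_P(\theta^{-1/2})$ and covariance $V=O_P(\theta^{-1})$. Taylor expansion of (4.3), with $\tilde t_i=\phi_i^TV\phi_i$, gives
$$
\mathbb E_q\log\frac{p(y|x^\star)}{p(y|x)}=-z^Ta+\tfrac12\|a\|^2+\tfrac12\operatorname{tr}XVX^T+o_P(1). \tag{B.1}
$$

Each proof constructs a point that fits the noise and then uses the following observation. Let $z_\parallel$ be the projection of $z$ onto the range of $X$. If $\mathcal F_1(m,0)\le\mathcal F^\star-g$ with $g>0$, then
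$$
\mathcal I(m)\ge\tfrac13\min\big\{\lambda_{\min},\ g^2/\|z_\parallel\|^2\big\}. \tag{B.2}
$$
Indeed, if some $|t_i|>1$, then $\mathcal I(m)\ge\lambda_{\min}/3$. Otherwise $\mathcal I(m)\ge\|a\|^2/3$, and $g\le z^Ta\le\|z_\parallel\|\|a\|$.

Here $\lambda_{\min}\to\infty$, and $\|z_\parallel\|^2\le10\operatorname{rank}\Phi$ with probability at least $0.9$. Also, both $\mathcal F$ and $\mathcal F_1+\mathcal P_{\rm diff}$ are at least $\mathcal F_1(m,0)$.

**Proof of Theorem 5.1.** Let $U_k$ be the support of row $k$ of $T$. For block pooling, select one index in each block and put $N'=N$. For window pooling, select the sublattice of spacing $4r$ and put $N'=1$. Call a selected index $k$ *active* if $(Wz)_k^2\ge4N'$.

Set $\gamma=1/\theta$ on the union of the active sets $U_k$, and $\gamma=\epsilon/\theta$ elsewhere. Coefficient $l$ has prior variance $1/\theta$ if $U_l$ lies in this union, which happens for $N'$ coefficients per active index. All other coefficients have variance $O(\epsilon/\theta)$, with a constant depending on the pool size.

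Let $q$ have the prior covariance. Give it the mean with $(Wm)_k=(Wz)_k/(2\sqrt\theta)$ for active $k$, and zero otherwise. The evidence lower bound and (B.1) give
$$
\log\frac{p(y|\gamma)}{p(y|x^\star)}\ge\sum_{k\text{ active}}\Big[\frac{(Wz)_k^2}4-\frac{N'}2\Big]-O(\epsilon p)+o_P(1).
$$
Each summand is at least $1/2$. In the limit, the selected indices are active independently, with a fixed positive probability. For small $\epsilon$ and large $p$, the supremum over $\gamma$ of the left side is therefore at least $2c_1p$ with probability at least $0.9$, for some $c_1>0$.

For every $\gamma$, the log evidence is at most the posterior mean of $\log p(y|x)$. By concavity, this is at most $\log p(y|m_\gamma)$. So (B.2) applies with $g=c_1p$ to every $\gamma$ within $c_1p$ of the supremum. ∎

**Proof of Theorem 5.2.** Let $D$ be a large power of two, and let $L\ge D$. Let the rows of $\Phi$ select the voxels in the sublattice of spacing $D$, so that $n=p/D^d$. The cutoff
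$$
\chi(k)=\Big(1-\frac{\log(1+|k|)}{\log(D/4)}\Big)_+
$$
has $\chi(0)=1$ and is supported in $|k|<D/4$. Since $d\le2$, the sum of its squared edge differences is $O(1/\log D)$.

Call an observed voxel *active* if $z_k\ge2$, and put
$$
u=\log(0.01/\theta)+\log(200)\sum_{k\text{ active}}\chi(\cdot-k).
$$
At active voxels set $m_k=\theta^{-1/2}$ and $v_k=1/\theta$. Elsewhere set $m_k=0$ and $v_k=e^{u_k}$. Then $S=e^u$. If $n_1$ voxels are active,
$$
\mathcal P=\frac{n_1\log2}2+\frac12\sum_k\big[\log(Te^u)_k-(Tu)_k\big].
$$
By Hoeffding's lemma, each bracket is at most one eighth of the squared oscillation of $u$ on the window at $k$. The sum is therefore at most $C(r)n/\log D$. Fix $D$ so that this is at most $0.002n$.

In (B.1), each active voxel contributes at most $-1$, and each other observed voxel contributes $0.005$. A standard Gaussian exceeds $2$ with probability greater than $0.022$. So for large $n$, with probability at least $0.9$, we have $n_1\ge0.02n$ and
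$$
\mathcal F(m,v)-\mathcal F^\star\le-0.65n_1+0.007n+o_P(1)\le-0.005n .
$$
Now apply (B.2) to the near-minimizers. ∎

**Proof of Theorem 5.3.** Let $B$ be the transition matrix of simple random walk on the torus. For a scalar $v>0$, the inequality $\log(1+t)\le t$ gives
$$
\mathcal P_{\rm diff}(m,v\mathbf 1)\le m^T(I-B)m/(2v).
$$
Put $\zeta=X^Tz$ and choose
$$
v=\frac{\operatorname{tr}H}{160\,d\operatorname{tr}H^2},\qquad m=x^\star+v(I+B)\zeta .
$$
Then $m\succeq0$ with probability tending to one. By (B.1) and $(I-B)x^\star=0$,
$$
\mathcal F_1+\mathcal P_{\rm diff}-\mathcal F^\star\le-Z_1+Z_2+o_P(1),
$$
where
$$
Z_1=\frac v2\big[\zeta^T(I+B+B^2+B^3)\zeta-\operatorname{tr}H\big],\qquad Z_2=\frac{v^2}2\|X(I+B)\zeta\|^2 .
$$

The entries of $H$ and $B$ are nonnegative, and $(B^2)_{jj}=1/(2d)$. Hence
$$
\mathbb EZ_1\ge\frac{v\operatorname{tr}H}{4d}=\frac{p_{\rm eff}}{640d^2},\qquad \mathbb EZ_2\le2v^2\operatorname{tr}H^2=\frac{p_{\rm eff}}{12800d^2}.
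$$
In the Gaussian limit, $\operatorname{Var}Z_1\le8v^2\operatorname{tr}H^2\le p_{\rm eff}$. By Chebyshev's inequality for $Z_1$ and Markov's inequality for $Z_2$,
$$
Z_1-Z_2\ge\frac{p_{\rm eff}}{2560d^2}
$$
with limiting probability at least $0.9-C_d/p_{\rm eff}$. Applying (B.2) to the near-minimizers completes the proof. ∎

## References

[1] Y. Kaganovsky, S. Han, S. Degirmenci, D. G. Politte, D. J. Brady, J. A. O'Sullivan, and L. Carin, *Alternating minimization algorithm with automatic relevance determination for transmission tomography under Poisson noise*, SIAM J. Imaging Sci., 8, 2015; arXiv:1412.8464.

[2] M. E. Tipping, *Sparse Bayesian learning and the relevance vector machine*, J. Mach. Learn. Res., 1, 2001, pp. 211–244.

[3] L. Birgé and P. Massart, *Gaussian model selection*, J. Eur. Math. Soc., 3, 2001, pp. 203–268.

[4] A. Dalalyan and A. B. Tsybakov, *Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity*, Machine Learning, 72, 2008, pp. 39–61.

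[5] I. M. Johnstone and B. W. Silverman, *Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences*, Ann. Statist., 32, 2004, pp. 1594–1649.

[6] A. C. Faul and M. E. Tipping, *Analysis of sparse Bayesian learning*, Advances in Neural Information Processing Systems, 14, 2002.

[7] A. Aravkin, J. V. Burke, A. Chiuso, and G. Pillonetto, *Convex vs non-convex estimators for regression and sparse estimation: The mean squared error properties of ARD and GLasso*, J. Mach. Learn. Res., 15, 2014, pp. 217–252.

[8] F. Xiao and D. T. M. Slock, *Large-system analysis of sparse Bayesian learning*, arXiv:2609.06560, 2026.

[9] J. Fang, Y. Shen, H. Li, and P. Wang, *Pattern-coupled sparse Bayesian learning for recovery of block-sparse signals*, IEEE Trans. Signal Process., 63, 2015; arXiv:1311.2150.

[10] R. E. Turner and M. Sahani, *Two problems with variational expectation maximisation for time-series models*, in Bayesian Time Series Models, Cambridge University Press, 2011.

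[11] E. Harvey, G. Pleiss, and M. C. Hughes, *Occam's razor is only as sharp as your ELBO*, arXiv:2604.25984, 2026.

[12] F. Zhang and C. Gao, *Convergence rates of variational posterior distributions*, Ann. Statist., 48, 2020, pp. 2180–2207.

[13] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*, IMS Lecture Notes–Monograph Series, 56, 2007.

[14] I. I. Hirschman, *A convexity theorem for certain groups of transformations*, J. Analyse Math., 2, 1952, pp. 209–218.

[15] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-Gaussian concentration*, Electron. Commun. Probab., 18, 2013, no. 82.

[16] A. R. Barron and T. M. Cover, *Minimum complexity density estimation*, IEEE Trans. Inform. Theory, 37, 1991, pp. 1034–1054.

[17] P. Massart, *Concentration Inequalities and Model Selection*, Lecture Notes in Mathematics, 1896, Springer, 2007.

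[18] Y. Zhang, M. J. Wainwright, and M. I. Jordan, *Lower bounds on the performance of polynomial-time algorithms for sparse linear regression*, Proc. Conference on Learning Theory, 2014.
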